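# Theory Recovery by Abduction: Time Bounds under Random Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory recovery uses examples to restore the behaviour of a logic program that has lost some of its clauses. The original error bound for this task concerns a learner whose running time is exponential in the information missing from the whole program. We show that when clauses are lost independently at a known rate $p<1$, recovery reduces to abduction on single examples, for every program and every example distribution. The overhead is polynomial in the size of the program, with a degree independent of the length of proofs. It is exponential, up to an iterated logarithm in the base, in the number of clauses abduced for one example.

For deterministic programs we obtain a threshold. Suppose that each of $n$ clauses is one of $b\le n$ known alternatives, and that an example consults at most $L$ clauses. Put $\kappa=pL\log_2 b$. For fixed error, $p$ bounded away from 1, and $b$ at least some iterated logarithm of $n$, recovery takes time $n^{O(1)}2^{O(\kappa)}$. If exponentially secure pseudorandom functions exist, then in this range polynomial time is attainable exactly when $\kappa=O(\log n)$. The learner returns a predictor of the program's answers, and need not return the lost clauses.

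## 1 Introduction

Parson, Khan and Muggleton [14] studied a learner whose background knowledge lacks $k$ bits of predicate definitions. They bounded its expected error after $m$ examples by $(1.51+2\ln m+k\ln 2)/m$. They then deleted a percentage of the clauses of a program and found that Progol 5.0, which works backwards from an example to a missing clause [12], restored the program's accuracy in line with the bound.

The analysis and the experiment concern different learners. The proof in [14] searches on the order of $2^km$ hypotheses. When a fixed fraction of a program is lost, this is exponential in the size of the program. Progol explains one example at a time. This raises the question of when explaining single examples is enough for efficient recovery.

Earlier work leaves this question open. Mooney [10] bounded the sample size for theory revision, and Greiner [8] showed that finding a near-optimal revision is NP-hard. Efficient algorithms are known for particular classes, either with queries [7] or with a structured clause template [15]. The general alternative to enumeration is Valiant's elimination algorithm [16], with one feature for each set of $t$ candidate clauses, where $t$ is the number missing from a proof. Even with only $O(n)$ candidates there are $n^{\Theta(t)}$ features for small $t$, so this is polynomial only for bounded $t$. Under a standard assumption, an exponent growing with $t$ is unavoidable for arbitrary deletions [2, 5].

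We prove that random deletion removes this dependence. The surviving clauses are a random sample of the target, and they can be used to distinguish true explanations from false ones. For fixed $p$, the factor $n^{t}$ is replaced by a fixed polynomial in $n$, the cost of abduction, and $(\log\log\cdots\log t)^t$. Any constant number of logarithms is allowed. Polynomial-time recovery therefore extends to programs with long proofs, nearly all of which are broken in many places.

A revealed random subset of a solution has also been studied as advice for constraint satisfaction [4, 6]. There the aim is to output an assignment, and the algorithms treat particular constraints of arity two or three. Our proof borrows several ideas:

- It uses the planting trick [1], in the form found in [11].
- It eliminates candidates in backward order using fresh random sets, as in probabilistic hypergraph containers [13] and, in another setting, policy search [3].
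- It repeatedly filters an uncovered remainder, as in learning under covariate shift [9].
- Its hierarchy of block lengths resembles those used for range queries [17].

Section 2 states the general bound, and Section 3 derives the threshold for deterministic programs. Section 4 discusses what remains open. Appendix A constructs the components of the learner, Appendix B proves the main theorem, and Appendix C proves the lower bounds.

## 2 A Theory Recovery Time Bound

Subsection 2.1 sets out the model and recalls why cheap abduction does not suffice for arbitrary deletions. Subsection 2.2 makes the deletions random and gives the main result.

Write $\lg y=\max\{2,\log_2 y\}$, and $\lg^{(d)}$ for its $d$-fold iterate. Let $\log^* y$ be the least $d\ge1$ with $\lg^{(d)}y=2$.

### 2.1 Arbitrary Deletion

**The Model** Let $X$ be a countable set of instances and $K$ a known background program, possibly empty. The target $T$ is a set of at most $n$ definite clauses. An instance $x$ is *positive* if $K\cup T\models x$, and *negative* otherwise. The distribution $D_X$ on $X$ is arbitrary and may depend on $T$.

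The learner receives a set $B\subseteq T$ of surviving clauses, together with independent labelled examples from $D_X$. It may toss coins of any rational bias. It outputs a predictor $H$, which need not be a completion of $B$. Its expected error $EE$ is the probability that $H$ misclassifies a fresh instance. A time bound applies both to producing $H$ and to evaluating it on one instance.

A *$(t,W,\tau)$-abducer* is a deterministic algorithm which, given $B'\subseteq T$ and $x$, lists at most $W$ sets of at most $t$ clauses each. These sets are called *explanations*. The number $\tau$ bounds the algorithm's running time and the length of its input. We require *soundness*: if a listed explanation is a subset of $T$, then $x$ is positive. Any list of sets $e$ satisfying $K\cup B'\cup e\models x$ is sound.

The abducer is *$L$-complete* if each positive $x$ has a set $T_x\subseteq T$ of at most $L$ clauses with the following property: some subset of $T$ is listed whenever $|T_x\setminus B'|\le t$. For example, suppose that positive instances have proofs using at most $L$ clauses of $T$. Then listing all minimal explanations of size at most $t$, within a language containing $T$, is $L$-complete.

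**Running Time** The following is the local pseudorandom generator assumption of Daniely and Vardi [5].

**Assumption A.** For every constant $s>1$ there are a constant $L$ and a predicate $\chi:\{0,1\}^L\to\{0,1\}$ with the following property. Draw $u\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform $L$-tuples of distinct indices. No probabilistic polynomial-time algorithm, given the tuples, distinguishes the bits $\chi(u_{i_1},\dots,u_{i_L})$ from independent uniform bits with advantage greater than $1/3$.

The next result restates a standard consequence [2, 5] in our setting.

**Theorem 1.** *Suppose Assumption A holds, and fix $c\ge1$ and $0<p\le1$. There are a constant $L$ and a family of targets and distributions, with a linear-time $L$-complete abducer having $t=L$ and $W=2^L$, such that no learner running in time $O(n^c)$ achieves $EE\le1/10$ under every deletion of at most $pn$ clauses.*

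*Proof.* See Appendix C.

### 2.2 Random Deletion

**The Modified Model** Fix $T$ and $D_X$. Now delete each clause of $T$ independently with a known probability $p\in(0,1)$. This is the independent version of the experiment in [14]. The expected error includes the randomness of the deletion.

The learner will withhold some surviving clauses from the abducer. Accordingly, let $B'$ be obtained from $T$ by deletion at rate $\min\{1,2p\}$. The abducer's *miss rate* $\mu$ is the probability, over $B'$ and $x\sim D_X$, that $x$ is positive and no listed explanation is a subset of $T$.

**Lemma 1.** *An $L$-complete $(t,W,\tau)$-abducer has $\mu\le 2^{3pL-t}$.*

*Proof.* For positive $x$, put $Y=|T_x\setminus B'|$. Then $\mathbb E\,2^Y\le(1+2p)^L\le2^{3pL}$. A miss requires $Y>t$, so Markov's inequality applies. ∎

**Expected Error**

**Theorem 2.** *Let $d\ge1$ and $t\ge2$ be integers, and let $0<\epsilon<1$. Let each clause of a target with at most $n$ clauses be deleted independently with known probability $p\in(0,1)$. Suppose a $(t,W,\tau)$-abducer with miss rate $\mu$ is given. Put*

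$$q=\min\{\tfrac12,\,1-p\},\qquad \Lambda=\frac W\epsilon\left(\frac{\lg^{(d)}t}{q}\right)^{t}.$$

*There is a learner that uses $n\Lambda^{O(1)}$ examples and time $(n\tau\Lambda)^{O(d)}$ and achieves*

$$EE\le\mu+\epsilon \tag{1}$$

*for every such target and every $D_X$. The constants in the exponents are absolute.*

*Proof.* See Appendices A and B.

The theorem places no restriction on recursion, on the number of proofs of an instance, or on the size of the clause language. By Lemma 1, for an $L$-complete abducer it suffices to take $t\ge3pL+\log_2(1/\epsilon)$ to obtain $\mu\le\epsilon$.

As an illustration, suppose each goal resolves with a bounded number of background or candidate clauses, which can be listed in polynomial time. Suppose also that positive instances have SLD-refutations of at most $L$ steps. Searching to depth $L$ gives $t=L$, $W=2^{O(L)}$ and $\mu=0$. For any fixed $d$ and fixed $p<1$, recovery is then polynomial for $L=O(\log n/\lg^{(d)}n)$. This holds even when 99% of the program is lost.

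The experiments of [14] use only positive examples. Our learner can also work without negative examples.

**Corollary 1.** *Theorem 2 remains true if the learner receives positive examples drawn from $D_X$ conditioned on being positive, unlabelled examples from $D_X$, and the probability $\pi$ of a positive instance. It also holds if labels are flipped independently with known probability $\eta<1/2$, with $\Lambda/(1-2\eta)$ in place of $\Lambda$.*

*Proof.* See the end of Appendix B.

## 3 A Threshold for Deterministic Programs

For deterministic programs the cost of abduction can be calculated directly, and Theorem 2 can be compared with a lower bound.

### 3.1 The Domain

A *$b$-ary indexed program* has $n$ slots. Each slot has a known list of at most $b$ candidate clauses, and these lists are disjoint. The target contains one candidate from each list. Instances and clauses have length $n^{O(1)}$.

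A known deterministic interpreter decides whether $x$ is positive in time $n^{O(1)}$, looking up the clauses in at most $L$ slots. Later look-ups may depend on earlier answers. We assume $2\le b\le n$ and $L\le n$.

The string programs of [14] have this form. A slot is a predicate together with a leading digit, and its candidates are the possible clause bodies. Deterministic automata on strings of bounded length are another example.

The expected amount of information missing from the whole program is at most $pn\log_2b$ bits. The expected amount missing from one run is at most

$$\kappa=pL\log_2 b. \tag{2}$$

### 3.2 Method

To abduce, run the interpreter. On first meeting a slot whose clause is absent from $B'$, branch over its candidates. Abandon any branch that needs more than $t$ such choices or exceeds the interpreter's time bound. For each accepting branch, list the clauses chosen.

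There are at most $b^t$ branches. A branch whose choices all lie in $T$ is the true run, so the abducer is sound. It is $L$-complete, with $T_x$ the set of clauses consulted by the true run. Thus $W=b^t$ and $\tau=b^tn^{O(1)}$.

### 3.3 Upper Bounds for the Domain

**Corollary 2.** *Fix $0<\epsilon<1$, $p_0<1$ and $d\ge1$. After independent deletion at a known rate $0<p\le p_0$, a $b$-ary indexed program can be recovered with $EE\le\epsilon$ in*

1. *time $n^{O(1)}2^{O(\kappa)}$, if $b\ge\lg^{(d)}n$;*
2. *time $n^{O(1)}$ for every $b$, if $\kappa=O(\log n/\lg^{(d)}n)$;*
3. *time $n^{O(\log^*n)}$ for every $b$, if $\kappa=O(\log n)$.*

*Proof.* Take $t=\lceil3pL+\log_2(2/\epsilon)\rceil$, so that $\mu\le\epsilon/2$ by Lemma 1. Apply Theorem 2 with accuracy $\epsilon/2$. Here $q$ is bounded away from zero, $b\le n$ and $t=O(n)$. The time is therefore

$$n^{O(1)}\bigl(b\,\lg^{(d)}n\bigr)^{O(pL)}.$$

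This gives the first statement and, since $pL\le\kappa$, the second. For the third, use Theorem 2 with $\log^*t$ in place of $d$. Then $\Lambda=n^{O(1)}$. ∎

### 3.4 A Matching Lower Bound

The next assumption holds if there are pseudorandom functions whose security is exponential in the key length.

**Assumption B.** There are a constant $c>0$ and a polynomial-time function $\Psi:\{0,1\}^s\times\{0,1\}^s\to\{0,1\}$ such that the following holds for all large $s$. Let the key $w$ be uniform. No circuit of size $2^{cs}$, given examples $(y,\Psi(w,y))$ at independent uniform points, predicts the value at a fresh uniform point with probability greater than $2/3$.

**Theorem 3.** *Suppose Assumption B holds. Consider any sequence of parameters with $n\to\infty$, $2\le b\le n$, $L\le n$, $0<p<1$ and $\kappa/\log n\to\infty$. A learner achieving $EE\le1/4$ for all $b$-ary indexed programs and all distributions, under random deletion with these parameters, needs time $2^{\Omega(\kappa)}$.*

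*Proof.* See Appendix C.

Fix $\epsilon\le1/4$, keep $p$ bounded away from 1, and let $b$ be at least some fixed iterated logarithm of $n$. Under Assumption B, Corollary 2 and Theorem 3 show that **polynomial-time recovery is possible if and only if $\kappa=O(\log n)$**. Above this threshold the optimal time is $2^{\Theta(\kappa)}$.

## 4 Conclusions

The error bound of [14] depends on the information missing from the whole program. Under random deletion, the exponential part of the running time depends only on what must be abduced for one example. Under the stated assumptions, Theorem 1 shows that this fails for adversarial deletion, and Theorem 3 shows that the remaining exponential cost is necessary.

One gap remains in the threshold. For bounded $b$ and $\kappa=\Theta(\log n)$ we obtain time $n^{O(\log^*n)}$, and we have not proved a polynomial bound. The learner also needs to know $p$, and its constants are too large for practical use. It returns a test on explanations and does not identify the deleted clauses. Unequal and unknown deletion rates would be a natural next case to study.

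## A Filtering Explanations

We may assume that $1/\epsilon$ is an integer and that $t=2^J$ with $J\ge1$. Rounding both upwards replaces $\Lambda$ by $\Lambda^{O(1)}$ and leaves the abducer unchanged. A *$\rho$-random subset* includes each element independently with probability $\rho$.

**The Reserve** Put $p'=\min\{1,2p\}$. The learner forms $B_0$ by keeping each clause of $B$ independently with probability $(1-p')/(1-p)$. It always calls the abducer with $B_0$, which has the law of $T$ after deletion at rate $p'$.

Condition on $B_0$ from now on. Then $B\setminus B_0$ is a random subset of $T\setminus B_0$ with rate $(p'-p)/p'=q$.

Introduce $t$ dummy symbols, and let $G$ consist of these and the clauses of $T\setminus B_0$. Call the members of $G$ *genuine*, and put $N=n+t\ge|G|$. By adding a $q$-random subset of the dummies to $B\setminus B_0$, the learner obtains a $q$-random subset of $G$. We call this the *reserve*.

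**Two Measures** From each listed explanation remove the clauses of $B_0$, order the rest by a fixed rule, and pad with dummies. The result is a sequence of $t$ distinct symbols. Let $Z$ be the set of all such sequences, and $Z(x)$ the set obtained from instance $x$. Thus $|Z(x)|\le W$.

Let $Z_j$ consist of the sequences whose first $j$ entries are genuine. An explanation is a subset of $T$ exactly when its sequence lies in $Z_t$. For $C\subseteq Z$, define

$$\alpha(C)=\mathbb E_x\,|Z(x)\cap C|,\qquad \beta(C)=\mathbb E_x\bigl[\mathbf 1\{x\text{ negative}\}\,|Z(x)\cap C|\bigr].$$

Write $\alpha_j(C)=\alpha(C\cap Z_j)$ and $\beta_j(C)=\beta(C\cap Z_j)$. We have $\alpha(Z)\le W$, and soundness gives $\beta_t(Z)=0$.

The aim is to discard almost all of the $\beta$-mass while keeping almost all of the $\alpha_t$-mass.

**Filters** A *filter* $\Phi$ is a random map sending each $C\subseteq Z$ to a subset of $C$. Its *type* is a tuple $(i,j,\ell,\lambda)$ with $0\le i\le j$, $j+\ell\le t$ and $0<\lambda\le1$. Informally, the first $i$ entries are promised to be genuine, and the filter judges entries $j+1,\dots,j+\ell$.

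A filter of this type has *quality* $(S,\zeta,\delta)$ if the following holds for every fixed $C\subseteq Z_i$. Writing $P=\Phi(C)$ and $Q=C\setminus P$,

$$\mathbb E\,\beta_j(P)\le\lambda\,\mathbb E\,\alpha_j(P)+\delta, \tag{3}$$

$$\mathbb E\,\alpha_{j+\ell}(Q)\le\frac S\lambda\bigl(\mathbb E\,\beta_{j+\ell}(Q)+\delta\bigr)+\zeta\,\alpha_j(C). \tag{4}$$

We need three constructions. None requires the learner to know $G$. The first judges one entry when all earlier entries are promised to be genuine.

**Lemma 2 (Testing).** *For every integer $u\ge1$, a sample of $m=Nu^2$ examples gives a filter of type $(j,j,1,\lambda)$ and quality $(1,0,2W/u)$.*

*Proof.* For a symbol $v$, put $C_v=\{z\in C:z_{j+1}=v\}$ and $g(v)=\lambda\alpha(C_v)-\beta(C_v)$. Let $\hat g(v)$ be the sample average of

$$\bigl(\lambda-\mathbf 1\{x\text{ negative}\}\bigr)\,|Z(x)\cap C_v|.$$

The filter keeps $C_v$ exactly when $\hat g(v)\ge\sigma$, where $\sigma=W/(2Nu)$.

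Write $\Delta_v=\hat g(v)-g(v)$. The estimates are unbiased, and $\sum_v|Z(x)\cap C_v|^2\le W^2$. Hence

$$\sum_v\mathbb E\,\Delta_v^2\le W^2/m. \tag{5}$$

In particular, $\mathbb E\sum_v\Delta_v^2/(4\sigma)\le W/(2u)$. We use the inequality $y\le\sigma+y^2/(4\sigma)$, valid for all real $y$.

If $C_v$ is kept, then $-g(v)\le\Delta_v-\sigma\le\Delta_v^2/(4\sigma)$. Since $C\subseteq Z_j$, summing over these $v$ and taking expectations proves (3).

If $C_v$ is discarded, then $g(v)<\sigma-\Delta_v\le2\sigma+\Delta_v^2/(4\sigma)$. The set $Q\cap Z_{j+1}$ is the union of the discarded $C_v$ with $v\in G$. Therefore

$$\mathbb E\bigl[\lambda\alpha_{j+1}(Q)-\beta_{j+1}(Q)\bigr]\le2N\sigma+\frac W{2u}\le\frac{2W}u,$$

which is (4). ∎

The second construction uses surviving clauses to weaken the promise. The earlier entries of the sequence being judged are added to a random batch of genuine symbols. If those entries are genuine, the result is distributed as a batch that happened to contain them.

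**Lemma 3 (Planting).** *Let $\Phi'$ have type $(j,j,\ell,\lambda)$ and quality $(S,\zeta,\delta)$. Let $U$ be a $\rho$-random subset of $G$, independent of $\Phi'$. For every $i\le j$, these give a filter of type $(i,j,\ell,\lambda)$ and quality $(S,\zeta,\rho^{-(j-i)}\delta)$.*

*Proof.* Put $\operatorname{seg}(z)=\{z_{i+1},\dots,z_j\}$. For a set $V$ of symbols, let $C[V]=\{z\in C:\operatorname{seg}(z)\subseteq V\}$. Define

$$\Phi(C)=\bigl\{z\in C:\ z\in\Phi'\bigl(C[U\cup\operatorname{seg}(z)]\bigr)\bigr\}.$$

Fix $C\subseteq Z_i$. Put $P=\Phi(C)$ and $Q=C\setminus P$. Also put $P'=\Phi'(C[U])$ and $Q'=C[U]\setminus P'$.

Let $z\in C\cap Z_j$. The set $\operatorname{seg}(z)$ consists of $j-i$ distinct genuine symbols, so it lies in $U$ with probability $\theta=\rho^{j-i}$. Conditional on this event, $U$ has the same law as the unconditioned set $U\cup\operatorname{seg}(z)$. Consequently,

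$$\Pr[z\in P']=\theta\Pr[z\in P],\qquad \Pr[z\in Q']=\theta\Pr[z\in Q],\qquad \Pr[z\in C[U]]=\theta.$$

Since $C\subseteq Z_i$ and $U\subseteq G$, we have $C[U]\subseteq Z_j$. Condition on $U$, apply (3) and (4) to $\Phi'$ on $C[U]$, and average over $U$.

Every measure in those inequalities is supported on $Z_j$. By the three identities, every term involving a measure equals $\theta$ times the corresponding term for $\Phi$ on $C$. Dividing by $\theta$ proves the lemma. ∎

The third construction doubles the number of entries judged. It filters the second half and then the first half. Sequences that fail only the latter step are tried again.

**Lemma 4 (Doubling).** *Let $S\ge1$ and $f\ge2$, and let $R\ge1$ be an integer. For $r=1,\dots,R$, let $\Phi'_r$ have type $(i,j+\ell,\ell,\lambda/(Sf))$, and let $\Phi''_r$ have type $(i,j,\ell,\lambda)$. Suppose these $2R$ filters are independent and each has quality $(S,\zeta,\delta)$. They give a filter of type $(i,j,2\ell,\lambda)$ and quality*

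$$\bigl(S^2f,\ \ (R+2)\zeta+f^{-R},\ \ (R+2)\delta\bigr).$$

*Proof.* Start with $C_1=C$. For $r=1,\dots,R$, set

$$A_r=\Phi'_r(C_r),\qquad P_r=\Phi''_r(A_r),\qquad C_{r+1}=A_r\setminus P_r.$$

The new filter keeps the disjoint union $P=\bigcup_rP_r$. The discarded set $Q$ is the disjoint union of $C_{R+1}$ and the sets $C_r\setminus A_r$.

Fix $C\subseteq Z_i$. The input to each filter is a subset of $C$ that is independent of that filter. We may therefore apply (3) and (4) conditionally and then average. Summing (3) over the filters $\Phi''_r$ proves (3) for $P$, with additive term $R\delta$.

For (4), put $a=\alpha_j(C)$ and $a_r=\mathbb E\,\alpha_{j+\ell}(C_r)$. Inequality (3) for $\Phi'_r$ gives

$$\mathbb E\,\beta_{j+\ell}(A_r)\le\frac{\lambda}{Sf}\,a_r+\delta.$$

Since $C_{r+1}\subseteq A_r$, inequality (4) for $\Phi''_r$ gives

$$a_{r+1}\le\frac S\lambda\bigl(\mathbb E\,\beta_{j+\ell}(A_r)+\delta\bigr)+\zeta a\le\frac{a_r}f+\frac{2S\delta}\lambda+\zeta a.$$

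As $a_1\le a$ and $f\ge2$, it follows that

$$\mathbb E\,\alpha_{j+2\ell}(C_{R+1})\le a_{R+1}\le f^{-R}a+\frac{4S\delta}\lambda+2\zeta a. \tag{6}$$

The sets $C_r\setminus A_r$ are disjoint subsets of $Q$. Summing (4) over the filters $\Phi'_r$ therefore gives

$$\sum_r\mathbb E\,\alpha_{j+2\ell}(C_r\setminus A_r)\le\frac{S^2f}\lambda\bigl(\mathbb E\,\beta_{j+2\ell}(Q)+R\delta\bigr)+R\zeta a. \tag{7}$$

Add (6) and (7), and use $4S\le2S^2f$. ∎

## B Proof of Theorem 2

Repeated doubling produces a tree of filters. Planting only at its leaves would divide the reserve into many sparse batches, each of which must contain a long segment. Planting at every depth would make evaluation too slow. We plant at no more than $d+2$ depths, chosen so that sparse batches are used only for short segments.

**The Planting Depths** Start with $h=J$. While $h\ge20$, replace $h$ by the smaller number $\lceil4\log_2h\rceil$, making at most $d+1$ replacements. List the numbers encountered as $h_1<\dots<h_I=J$, and put $h_0=0$. Then $I\le d+2$, and

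$$2^{h_{e-1}}\ge h_e^4\ \text{ and }\ h_e\ge20\quad(e\ge2),\qquad\quad h_1\le20\lg^{(d+2)}t. \tag{8}$$

The last inequality is immediate if $h_1<20$. Otherwise all $d+1$ replacements were made. It then follows by induction from $J\le\lg t$ and

$$\lceil4\log_2(20y)\rceil\le4\lg y+19\le20\lg y.$$

**The Tree** Put $\xi=\epsilon/(3W)$, and define

$$R_h=4^h,\qquad f_h=2\bigl\lceil\xi^{-1/4^h}\bigr\rceil,\qquad \rho_h=q\,2^{-h(h+1)}.$$

Let $S_J=1$, and let $S_h=S_{h+1}^2f_h$ for $h<J$.

The root has depth 0 and type $(0,0,t,\xi)$. A node at depth $h$ has a type of the form $(i,j,t/2^h,\lambda)$, and is built in two steps.

1. If $h\in\{h_1,\dots,h_I\}$, apply Lemma 3 with a new $\rho_h$-random batch. It remains to build a filter of the same type with $i$ replaced by $j$.
2. If $h<J$, build the required filter from $2R_h$ children by Lemma 4, with parameters $S_{h+1}$, $f_h$ and $R_h$. If $h=J$, then $i=j$ after step 1, and we use Lemma 2 with $Nu^2$ new examples.

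The integer $u$ is chosen below. The shape of the tree and all its types are fixed in advance. The number of nodes at depth $h$ is $\prod_{g<h}2\cdot4^g=2^{h^2}$.

**The Batches** The batch rates sum to at most $\sum_{h\ge1}2^{h^2}\rho_h\le q$. This allows independent batches to be drawn from the reserve, as follows.

For independent batches, the pattern recording which batches contain a given symbol has a product law $\nu$. Its non-empty patterns have total probability at most $q$. Independently for each reserve symbol, assign each non-empty pattern $\omega$ with probability $\nu(\omega)/q$, and otherwise assign the empty pattern. Symbols outside the reserve get the empty pattern.

Because the reserve is a $q$-random subset of $G$, the members of $G$ receive independent patterns with law $\nu$. The batches are thus independent and have the required rates. Disjoint subtrees use different batches and examples, so the independence hypotheses of Lemmas 3 and 4 hold.

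**Quality at the Root** Let $(S_0,\zeta_0,\delta_0)$ be the resulting quality. Since $f_h\le4\xi^{-1/4^h}$,

$$S_0=\prod_{h<J}f_h^{\,2^h}\le4^t\xi^{-2}.$$

We have $f_h^{-R_h}\le\xi\,2^{-4^h}$ and $\prod_{g<h}(R_g+2)\le2^{h(h+1)}$. Hence

$$\zeta_0\le\xi\sum_{h\ge0}2^{h(h+1)-4^h}\le\xi.$$

At the root, and immediately after each planting, $i=j$. Until the next planting, descendants retain this $i$, and their values of $j$ stay within that ancestor's block. A planting at depth $h_e$ therefore has $j-i\le t/2^{h_{e-1}}$. Consequently,

$$\delta_0\le2^{J(J+1)}\,\Gamma\,\frac{2W}u,\qquad\text{where }\ \Gamma=\prod_{e=1}^I\rho_{h_e}^{-t/2^{h_{e-1}}}.$$

By (8),

$$\frac{\log_2\Gamma}t=\sum_{e=1}^I\frac{h_e(h_e+1)+\log_2(1/q)}{2^{h_{e-1}}}\le h_1(h_1+1)+\sum_{h\ge20}\frac2{h^2}+2\log_2\frac1q.$$

Put $y=\lg^{(d)}t\ge2$. Again by (8), $h_1(h_1+1)=O\bigl((\lg\lg y)^2\bigr)=O(\log_2y)$. Thus $\Gamma\le(y/q)^{O(t)}$, with an absolute constant.

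Since $J(J+1)\le2t$ and $\Lambda\ge4^t$, we can choose $u=\Lambda^{O(1)}$ so that

$$\delta_0\le\frac{\epsilon\xi}{6S_0}.$$

The total number of examples is $2^{J^2}Nu^2\le n\Lambda^{O(1)}$.

**Expected Error** Let $\Phi$ be the root filter, and put $P=\Phi(Z)$ and $Q=Z\setminus P$. The predictor $H$ declares $x$ positive exactly when $Z(x)$ meets $P$.

The probability of a false positive is at most $\beta(P)$. A false negative requires either a miss by the abducer or a member of $Z(x)\cap Z_t$ lying in $Q$. The second event has probability at most $\alpha_t(Q)$. Using $Z_0=Z$, $\alpha(Z)\le W$ and $\beta_t(Z)=0$, inequalities (3) and (4) give

$$\mathbb E\,\beta(P)+\mathbb E\,\alpha_t(Q)\le(\xi W+\delta_0)+\Bigl(\frac{S_0\delta_0}\xi+\xi W\Bigr)\le\epsilon.$$

This holds for every $B_0$. Averaged over $B_0$, the probability of a miss is $\mu$. This proves (1).

**Running Time** Let $\Sigma$ be the union of the sets $Z(x)$ over all training examples. Every filter $\Phi'$ in the construction satisfies

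$$\Phi'(C)\cap Y=\Phi'(C\cap Y)\qquad\text{for all }C\subseteq Z\text{ and }\Sigma\subseteq Y\subseteq Z. \tag{9}$$

For Lemma 2 this holds because the estimates depend only on $C\cap\Sigma$. Lemma 3 preserves it because $(C\cap Y)[V]=C[V]\cap Y$. Lemma 4 preserves it by induction on $r$.

The predictor stores $B_0$, the examples and the batches. To classify $x$, it runs the root filter on the finite set $Y=\Sigma\cup Z(x)$. By (9), this computes $P\cap Y$.

We have $|Y|\le M$ for some $M=n\Lambda^{O(1)}$. A planting calls its inner filter at most $M$ times, and a doubling calls each child once. Each path contains at most $d+2$ plantings, so each filter is called at most $M^{d+2}$ times. There are $2^{O(t)}$ filters. Excluding recursive calls, each call takes time polynomial in $M$, $\tau$ and $\Lambda$. Drawing the batches and running the abducer also take time polynomial in these quantities. The total is $(n\tau\Lambda)^{O(d)}$. ∎

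**Proof of Corollary 1** Labels are used only in Lemma 2, whose proof needs only estimates satisfying (5). For positive and unlabelled examples, use the identity

$$g(v)=(\lambda-1)\,\mathbb E\,|Z(x)\cap C_v|+\pi\,\mathbb E\bigl[\,|Z(x)\cap C_v|\ \big|\ x\text{ positive}\bigr].$$

Estimating each expectation from $2m$ independent examples gives (5).

For noisy labels, replace $\mathbf 1\{x\text{ negative}\}$ by $(\mathbf 1\{\text{label negative}\}-\eta)/(1-2\eta)$. This is unbiased, and differs from $\lambda$ by at most $1/(1-2\eta)$. Thus $\lceil m/(1-2\eta)^2\rceil$ examples give (5). In both cases (9) still holds. ∎

## C Proofs of Theorems 1 and 3

**Proof of Theorem 1** Apply Assumption A with $s=\lceil c\rceil+1$ to obtain $L$ and $\chi$. For a seed $u\in\{0,1\}^{n'}$, put $n=\lceil n'/p\rceil$. The target consists of the facts $\mathit{val}(i,u_i)$ for $i\le n'$, padded to size $n$ with fixed irrelevant facts. The background contains the rule

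$$\mathit{goal}(I_1,\dots,I_L)\leftarrow \mathit{val}(I_1,a_1),\dots,\mathit{val}(I_L,a_L)$$

for each $a\in\chi^{-1}(1)$. Instances are goals on uniform tuples of distinct indices at most $n'$. The abducer lists the instantiated rule bodies. Delete the first $n'$ facts, so that $B$ does not depend on $u$.

Suppose the stated learner exists. Given $(n')^s$ labelled tuples, run it within its time bound and test its predictor on an unused tuple. Such a tuple exists for large $n'$. With labels generated from $u$, the prediction is correct with probability at least $9/10$. With uniform labels, it is correct with probability at most $1/2$. The advantage exceeds $1/3$, contradicting Assumption A. ∎

**Proof of Theorem 3** Since $b\le n$ and $\kappa/\log n\to\infty$, we have $pL\to\infty$. Put $a=\lfloor\log_2b\rfloor$ and $s=\lfloor apL/4\rfloor$, so that $s\ge\kappa/8-1$.

Slot $i$ contains a fact $\mathit{val}(i,u_i)$, where the $u_i\in\{0,1\}^a$ are independent and uniform. Let $u\in\mathbb F_2^{aL}$ be the concatenation of the first $L$ values. Draw a uniform $s\times aL$ binary matrix $A$.

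Instances are pairs $(A,y)$, with $A$ fixed and $y\in\{0,1\}^s$ uniform. The background program reads the first $L$ slots and accepts exactly when $\Psi(Au,y)=1$. This is a $b$-ary indexed program with a polynomial-time interpreter. The learner's guarantee holds for every target and every $A$, and hence on average.

With probability $1-o(1)$, at least $pL/2$ of the first $L$ facts are deleted. The deleted facts then account for at least $2s$ columns of $A$. By a union bound over non-zero combinations of rows, these columns have rank $s$ with probability at least $1-2^{-s}$. Whenever they do, $w=Au$ is uniform conditional on $A$ and $B$.

Now suppose we are given examples of $\Psi(w,\cdot)$ for an unknown uniform key $w$. Generate $A$ and $B$ as above, independently of $w$. Attach $A$ to each example and run the learner. By the preceding paragraph, this experiment is within total variation distance $o(1)$ of the recovery experiment. Its prediction is therefore correct with probability at least $3/4-o(1)>2/3$.

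If the learner's time bound is $\mathcal T$, fixing the best random choices gives a predicting circuit of size $(n\mathcal T)^{O(1)}$. Assumption B forces this size to exceed $2^{cs}$. Since $s\ge\kappa/8-1$ and $\log n=o(\kappa)$, it follows that $\mathcal T\ge2^{\Omega(\kappa)}$. ∎
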